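# DRAG AT LARGE REYNOLDS NUMBER FOR THE THREE-DIMENSIONAL STATIONARY NAVIER-STOKES EQUATIONS, WITH AND WITHOUT DIRICHLET CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *We ask how far a small boundary velocity can lower the drag of a body in a steady stream as the viscosity $\nu$ tends to zero. For a smooth body of revolution diffeomorphic to a ball and for small $\nu$, every steady axisymmetric swirl-free flow with finite Dirichlet integral and the no-slip condition has drag at least $\nu^{46/47}$. This exceeds the Stokes drag by a power of the Reynolds number. In contrast, for every smooth body, every small $\varepsilon$ and all $\nu\le\nu(\varepsilon)$, some steady flow has drag and dissipation at most $C\nu/\varepsilon$, while its boundary velocity has zero flux and $C^1$-norm at most $\varepsilon$. On a sphere, suction and injection alone achieve this. Among axisymmetric swirl-free flows, the factor $1/\varepsilon$ in the dissipation cannot be lowered below a multiple of $\varepsilon^{-1/10}$.*

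## 1. INTRODUCTION

Let a body $\mathcal B\subset\mathbb R^3$, with boundary $\Gamma$ and exterior $\Omega$, be held in a stream of unit velocity $\mathbf e=(0,0,1)$. We write $\mathbf u$ for the velocity, $p$ for the pressure and $\mathbf g$ for the control. We wish to make the viscous dissipation

$$\mathcal D=\frac\nu2\int_\Omega|\nabla\mathbf u+\nabla\mathbf u^T|^2\,dx \tag{1.1}$$

small, under the constraints

$$-\nu\Delta\mathbf u+\mathbf u\cdot\nabla\mathbf u+\nabla p=\mathbf 0,\qquad \operatorname{div}\mathbf u=0\quad\text{in }\Omega, \tag{1.2}$$

$$\mathbf u=\mathbf g\ \text{ on }\Gamma,\qquad \int_\Gamma\mathbf g\cdot\mathbf n=0,\qquad \mathbf u\to\mathbf e\ \text{ at infinity}. \tag{1.3}$$

Here $1/\nu$ is the Reynolds number. The drag force is

$$\mathcal F=\mathbf e\cdot\int_S\big(\nu(\nabla\mathbf u+\nabla\mathbf u^T)-pI-\mathbf u\otimes\mathbf u\big)\mathbf n, \tag{1.4}$$

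where $S$ is any surface enclosing the body and $\mathbf n$ points away from the body. If $\mathbf g=\mathbf 0$, then $\mathcal F=\mathcal D$. Otherwise the two differ by the power that the control supplies, so our upper bounds will cover both.

Gunzburger, Hou and Svobodny [10], [11] minimize (1.1) by Dirichlet controls in bounded domains, with either a penalty or a bound on $\mathbf g$. They obtain optimal controls and optimality systems, and [10] gives finite element error estimates. Time dependent exterior problems are treated in [7]. These results hold at fixed viscosity and do not say how much is gained by the control. To answer that question one needs an upper bound for the controlled drag and a lower bound for the uncontrolled drag.

Suction on a sphere has been studied experimentally since Schrenk [17]; computations and formal analysis for uniform transpiration are in [14]. Rigorous steady inviscid limits are known in special geometries, for example a disk [5] and a half-plane with strong suction [15]. In the other direction, the minimum dissipation principle shows that the drag is at least the Stokes drag, which is of order $\nu$; see [13]. We know of no earlier lower bound of larger order for a fixed smooth body, even for axisymmetric flow past a sphere.

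We prove bounds of both kinds. Call a flow *symmetric* if it is axisymmetric about the direction $\mathbf e$ and has no swirl. If $\mathcal B$ is a body of revolution diffeomorphic to a ball, and $\nu$ and $\|\mathbf g\|_{1/2,\Gamma}$ are small, then every symmetric flow satisfies (Theorem 2.5)

$$\mathcal D\ \ge\ \nu\,\min\big\{\nu^{-1/47},\ \|\mathbf g\|_{1/2,\Gamma}^{-1/10}\big\}. \tag{1.5}$$

Nothing is assumed about boundary layers, separation or the shape of the wake.

For a smooth body of any shape, small $\varepsilon$, and $\nu\le\nu(\varepsilon)$, there is a flow with (Theorem 4.1)

$$\|\mathbf g\|_{C^1(\Gamma)}\le\varepsilon,\qquad \mathcal D+|\mathcal F|\le C\nu/\varepsilon. \tag{1.6}$$

The order $\nu$ is optimal. On a sphere, $\mathbf g$ can be taken normal to the surface (Theorem 4.2). Together, (1.5) and (1.6) show that on a body of revolution an arbitrarily weak control improves on every uncontrolled symmetric flow by a power of the Reynolds number.

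These results have limits. The bound (1.5) concerns symmetric flows only, and its exponents are not claimed to be sharp. The control in (1.6) acts on all of $\Gamma$, and we do not estimate $\nu(\varepsilon)$. We do not assert that the controlled flows are unique or stable.

Several ideas in the proofs come from elsewhere. The five-dimensional form of the axisymmetric equations was used by Ni [16] and by Amick and Fraenkel [2]. For (1.5) we prove a quantitative form of the Prandtl-Batchelor principle [3], using an axisymmetric version of a function introduced by Amick [1] for plane flows. We combine it with the identity underlying the monotonicity formula of Weiss [19]; a related argument gives unique continuation for sublinear equations [18]. For (1.6) we let the body sustain a large copy of Hill's vortex [12] from a position near one of its stagnation points. Wakes resembling Hill's vortex were found in Fornberg's computations [6] of uncontrolled flow past a sphere.

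The rest of this section fixes the notation. Section 2 proves the lower bound. Section 3 constructs viscous flows near a spherical vortex, and Section 4 applies them to the control problem.

### 1.1. Notation

The letters $C$ and $c$ denote positive constants that may change from line to line, and $\|\cdot\|_{s,\Gamma}$ is the norm of $H^s(\Gamma)$. We use cylindrical coordinates $(r,\theta,z)$, write $\rho=|x|$, and let $B_a$ be the ball $\rho<a$.

A *body* is the closure of a bounded domain with smooth connected boundary. A *body of revolution* is a body that is invariant under rotations about the $z$-axis and diffeomorphic to a closed ball. Its meridian section is then connected and meets the axis.

A *flow* is a solution of (1.2)-(1.3), smooth in $\Omega$, with $\nabla\mathbf u\in L^2(\Omega)$. For $\mathbf g=\mathbf 0$, Leray's method gives a flow for every $\nu$, and a symmetric one for a body of revolution. Near infinity every flow has $\mathbf u-\mathbf e\in L^3$ and, after subtraction of a constant, $p\in L^2$; see [8, Chapter X].

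We may therefore multiply (1.2) by $\mathbf u-\mathbf e$ and integrate over the exterior $\Omega_S$ of a smooth surface $S$ that encloses the body and on which $\mathbf u\cdot\mathbf n=0$. With $\boldsymbol\omega=\operatorname{curl}\mathbf u$, and using $\frac12|\nabla\mathbf u+\nabla\mathbf u^T|^2=|\boldsymbol\omega|^2+2\operatorname{div}(\mathbf u\cdot\nabla\mathbf u)$, we get

$$\mathcal F=\nu\int_{\Omega_S}|\boldsymbol\omega|^2+\nu\int_S(\mathbf u\times\boldsymbol\omega)\cdot\mathbf n. \tag{1.7}$$

Elliptic estimates and maximum principles are used as in [9].

### 1.2. Symmetric flows

We regard a function of $(r,z)$ as defined on the meridian half-plane, on $\mathbb R^3$, or on $\mathbb R^5=\mathbb R^4\times\mathbb R$, as convenient. The volume elements in $\mathbb R^3$ and $\mathbb R^5$ are multiples of $r\,dr\,dz$ and $r^3dr\,dz$. The Laplacian of $\mathbb R^5$ is $\Delta_5=\partial_r^2+3r^{-1}\partial_r+\partial_z^2$. To a function $\phi$ we associate

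$$\psi=\tfrac12r^2\phi,\qquad \mathbf u[\phi]=-\tfrac r2\,\partial_z\phi\ \mathbf e_r+\big(\phi+\tfrac r2\,\partial_r\phi\big)\mathbf e .$$

The field $\mathbf u=\mathbf u[\phi]$ is solenoidal, with Stokes stream function $\psi$, and

$$\mathbf u\cdot\nabla\psi=0,\quad |\nabla\psi|=r|\mathbf u|,\quad \mathbf u\cdot\nabla\phi=\phi\,\partial_z\phi,\quad \Delta_5\psi=\tfrac12r^2\Delta_5\phi+4u_z. \tag{1.8}$$

Its vorticity is $-\frac12r\xi\,\mathbf e_\theta$, where $\xi=\Delta_5\phi$. Thus $w\mapsto\mathbf u[w]$ is, up to a constant factor, an isometry from the functions of $(r,z)$ in $\dot H^2(\mathbb R^5)$ onto the symmetric solenoidal fields in $\dot H^1(\mathbb R^3)$.

Let $J$ be the rotation with $J\mathbf e_r=\mathbf e$ and $J\mathbf e=-\mathbf e_r$. Then (1.2) reads

$$\nabla(2p+|\mathbf u|^2)=\xi\,\nabla(\psi+2\nu z)+\nu r\,J\nabla\xi, \tag{1.9}$$

and its curl is

$$\mathbf u\cdot\nabla\xi=\nu\Delta_5\xi. \tag{1.10}$$

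## 2. A LOWER BOUND FOR THE DRAG

In this section $\mathcal B$ is a body of revolution containing a ball $B_{c_0}$, and constants depend only on $\mathcal B$. We suppose that a symmetric flow satisfies

$$\mathcal D\le R\nu,\qquad \|\mathbf g\|_{1/2,\Gamma}\le R^{-10},\qquad \nu\le R^{-47}, \tag{2.1}$$

and show that this is impossible for large $R$.

### 2.1. Normalization and a priori estimates

Extend $\mathbf u$ into $\mathcal B$ by the solution of the Stokes problem with boundary value $\mathbf g$. The extension is symmetric, and its $H^1(\mathcal B)$-norm is at most $C\|\mathbf g\|_{1/2,\Gamma}$. Korn's identity in $\mathbb R^3$ gives $\int_{\mathbb R^3}|\nabla\mathbf u|^2\le2R$. Hence $\mathbf u=\mathbf u[\phi]$ with $\phi-1\in\dot H^2(\mathbb R^5)$. Moreover, with $B_{c_0}$ taken in $\mathbb R^5$,

$$\sup_{\mathcal B}|\psi|+\|\phi\|_{H^1(B_{c_0})}+\|\xi\|_{L^2(B_{c_0})}\le C_1R^{-10}. \tag{2.2}$$

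Indeed, on the meridian section of $\mathcal B$ we have $\int|\mathbf u|^2dr\,dz\le C\|\mathbf u\|^2_{L^6(\mathcal B)}$. So $r\mathbf u$, and with it $\nabla\psi$, is $O(R^{-10})$ in $H^1$ of that section. Since $\psi=0$ on the axis, the first term is bounded as stated. For the second, apply Hardy's inequality to $\phi=2r^{-2}\int_0^rs\,u_z\,ds$, and use $r\partial_r\phi=2(u_z-\phi)$ and $r\partial_z\phi=-2u_r$. The third is a multiple of the $L^2$-norm of the vorticity.

Now replace $\mathbf u(x)$ by $\mathbf u(Rx)$, keeping all the symbols. The viscosity is divided by $R$. Set

$$\delta=c_0/R,\qquad \kappa=\max\{2,8C_1\}\,R^{-12},\qquad \mathbf v=\mathbf u-\mathbf e .$$

The rescaled body contains $B_\delta$, and

$$\int_{\mathbb R^3}|\nabla\mathbf u|^2\le2,\qquad |\psi|\le\kappa/8\ \text{ on }\mathcal B,\qquad \nu\le\kappa^4/16. \tag{2.3}$$

**LEMMA 2.1 :** *We have $|\phi-1|\le Cr^{-1/2}$ and*

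$$\|\xi\|_{L^2(\mathbb R^5)}+\|\nabla\phi\|_{L^{10/3}(\mathbb R^5)}+\|\phi-1\|_{L^{10}(\mathbb R^5)}+\|\mathbf v\|_{L^6(\mathbb R^3)}+\|r^{1/4}\mathbf v\|_{L^{12}(\mathbb R^3)}\le C .$$

*Proof :* The first four norms are bounded by (2.3) and Sobolev's inequality. Partition the half-plane into squares $Q$ whose side $l$ equals their distance to the axis. The planar Sobolev inequalities give

$$\sup_Q|\phi-1|\le C\big(l\|\nabla^2\phi\|_{L^2(Q)}+l^{-1/5}\|\phi-1\|_{L^{10}(Q)}\big)\le Cl^{-1/2},$$

$$\int_Qr^4|\mathbf v|^{12}dr\,dz\le C\Big(\int_Qr|\nabla\mathbf v|^2dr\,dz\Big)^6+C\Big(\int_Qr|\mathbf v|^6dr\,dz\Big)^2 .$$

Summing the second inequality over $Q$ completes the proof. ∎

In particular $\psi$ is continuous and $|\psi-r^2/2|\le Cr^{3/2}$. Therefore

$$|\psi|\le1\ \Rightarrow\ r\le C,\qquad\quad |\psi|\ge\mu/2\ \Rightarrow\ r\ge c\min\{1,\mu^{2/3}\}\ \text{ and }\ \phi^2\le C(1+\mu^{-2/3}). \tag{2.4}$$

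**LEMMA 2.2 :** *For $\mu\ge\kappa/2$,*

$$\int_{\{|\psi|\ge\mu\}}|\nabla\xi|^2\,r\,dr\,dz\le C\mu^{-2}(1+\mu^{-2/3}). \tag{2.5}$$

*Proof :* We integrate over $\mathbb R^3$. Let $\chi$ be a smooth function of $\psi/\mu$ with values in $[0,1]$, equal to $0$ for $|\psi|\le\mu/2$ and to $1$ for $|\psi|\ge\mu$. Put $f(\psi)=\chi^2$ and $F=f(\psi)\xi$.

The support of $F$ is at positive distance from the body and the axis. There $\mathbf u$ and $\nabla f(\psi)$ are bounded, and interior estimates give $\xi,\nabla\xi\in L^2$. We may therefore multiply (1.10) by $f^2\xi$ and integrate. The convective term vanishes because $\mathbf u\cdot\nabla\psi=0$, and we obtain

$$\int|\nabla F|^2=\int\xi^2\big(f'^2r^2|\mathbf u|^2-2ff'u_z\big).$$

On the support of $f'$ we have $1\le r^2|\phi|/\mu$. By (2.4),

$$\int|\nabla F|^2\le C\mu^{-2}\int\chi^2r^2\xi^2\big(1+\mu^{-2/3}+|\mathbf v|^2\big).$$

Now $\|r\xi\|_{L^2(\mathbb R^3)}\le C$, and

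$$\int\chi^2r^2\xi^2|\mathbf v|^2\le\|F\|_{L^6}^{1/2}\,\|r\xi\|_{L^2}^{3/2}\,\|r^{1/4}\mathbf v\|_{L^{12}}^2\le C\|\nabla F\|_{L^2}^{1/2}.$$

Young's inequality gives (2.5). ∎

### 2.2. A quantitative Prandtl-Batchelor theorem

We next show that $\xi$ is nearly constant in each eddy and in the outer stream, whatever the number and shape of the eddies.

**PROPOSITION 2.3 :** *There is $L\in[\kappa^{-3},2\kappa^{-3}]$ such that, on each connected component of $\{|\psi|>5\kappa,\ \rho<L\}$, the oscillation of $\xi$ is at most $C\kappa^{1/6}|\log\kappa|^{1/2}$.*

*Proof :* We work in the meridian half-plane. Set

$$\Psi=\psi+2\nu z,\qquad \gamma_t=2p+|\mathbf u|^2-\xi(\Psi-t)\quad(t\in\mathbb R).$$

By (1.9), in the fluid,

$$\nabla\gamma_t=-(\Psi-t)\nabla\xi+\nu r\,J\nabla\xi. \tag{2.6}$$

Solving for $\nabla\xi$ and using $\operatorname{div}J\nabla\xi=0$, we find

$$\operatorname{div}\frac{\nu r\,\nabla\gamma_t-(\Psi-t)J\nabla\gamma_t}{(\Psi-t)^2+\nu^2r^2}=0 .$$

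For $r>0$ this is an elliptic equation with smooth coefficients and no term of order zero. Hence $\gamma_t$ obeys the maximum and minimum principles.

For $\kappa<|t|<4\kappa$ let $U_t=\{\Psi/t>1,\ \rho<L\}$. Since $|\Psi-\psi|\le\kappa/4$ for $\rho\le2\kappa^{-3}$, we have $|\psi|\ge\kappa/2$ on $\overline{U_t}$. By Sard's theorem, for almost every $t$ the boundary $\partial U_t$ is a finite union of disjoint piecewise smooth Jordan curves. Each component of $U_t$ is enclosed by one of them.

The body does not meet these curves, and its section is connected and reaches the axis. So the interiors of the curves lie in the fluid. It follows that the oscillation of $\gamma_t$ on each component of $U_t$ is at most $\int_{\partial U_t}|\nabla\gamma_t|\,ds$. We estimate the two parts of this integral.

*The part on $\rho=L$.* Here $|\nabla\gamma_t|\le C|\psi||\nabla\xi|$ by (2.6). Summing (2.5) over dyadic $\mu$ between $\kappa/2$ and $C\kappa^{-6}$ gives

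$$\int_{\{|\psi|\ge\kappa/2,\ \rho\le2\kappa^{-3}\}}\psi^2|\nabla\xi|^2\,r\,dr\,dz\le C\kappa^{-2/3}.$$

Choose $L$ so that the integral of $\psi^2|\nabla\xi|^2r\,ds$ over $\{\rho=L,\ |\psi|\ge\kappa/2\}$ is at most $C\kappa^{7/3}$. On the same set $\int ds/r\le C|\log\kappa|$, by (2.4). So this part contributes at most $C\kappa^{7/6}|\log\kappa|^{1/2}$, for every $t$.

*The part on $\Psi=t$.* Here $|\nabla\gamma_t|=\nu r|\nabla\xi|$. These curves lie in $E=\{\kappa/2\le|\psi|\le5\kappa,\ \rho<L\}$. At each point of $E$, either $r^2\le20\kappa$ or $|\phi|\le1/2$. Lemma 2.1 therefore gives

$$\int_Er^3dr\,dz\le C(\kappa^2L+1)\le C\kappa^{-1}.$$

On $E$ we have $r\le C$ and $|\nabla\Psi|\le r(|\mathbf v|+2)$. By Hölder's inequality and the $L^6$ bound on $\mathbf v$, it follows that $\int_E|\nabla\Psi|^2r\,dr\,dz\le C\kappa^{-1}$. The coarea formula and (2.5) now yield

$$\int_{\kappa<|t|<4\kappa}\int_{\{\Psi=t,\ \rho<L\}}\nu r|\nabla\xi|\,ds\,dt\le\nu\int_E|\nabla\xi||\nabla\Psi|\,r\,dr\,dz\le C\kappa^4\kappa^{-4/3}\kappa^{-1/2}=C\kappa^{13/6}.$$

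We can thus choose admissible levels $t_1\in(\kappa,2\kappa)$ and $t_2\in(3\kappa,4\kappa)$ for which this part is at most $C\kappa^{7/6}$.

A component of $\{\psi>5\kappa,\ \rho<L\}$ lies in one component of $U_{t_1}$ and in one of $U_{t_2}$. Since

$$\xi=\frac{\gamma_{t_2}-\gamma_{t_1}}{t_2-t_1},$$

the assertion follows for it. Two negative levels give the same result where $\psi<-5\kappa$. ∎

### 2.3. The lower bound

Let $Z\varphi=x\cdot\nabla\varphi-2\varphi$. In $\mathbb R^5$,

$$\rho^{-7}Z\varphi=\operatorname{div}(\rho^{-7}\varphi\,x). \tag{2.7}$$

**LEMMA 2.4 :** *If $\varphi-1\in\dot H^2(\mathbb R^5)$ and $\varphi$ vanishes near the origin, then*

$$\int_{\mathbb R^5}\Delta_5\varphi\ Z\varphi\ \rho^{-7}dx=7\int_{\mathbb R^5}|Z\varphi|^2\rho^{-9}dx. \tag{2.8}$$

*Proof :* By truncation and mollification we may take $\varphi\in C_c^\infty(\mathbb R^5\setminus\{0\})$. Write $\varphi=\rho^2w$ and $s=\log\rho$. Then $Z\varphi=\rho^2w_s$ and $\Delta_5\varphi=w_{ss}+7w_s+10w+\Delta_{S^4}w$. The left side of (2.8) is the integral of $w_s\Delta_5\varphi$ over $\mathbb R\times S^4$, and every term except $7w_s^2$ integrates to zero. ∎

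**THEOREM 2.5 :** *Let $\mathcal B$ be a body of revolution. There is $\varepsilon_0>0$ such that every symmetric flow with $\nu\le\varepsilon_0$ and $\|\mathbf g\|_{1/2,\Gamma}\le\varepsilon_0$ satisfies*

$$\mathcal D\ge\nu\,\min\big\{\nu^{-1/47},\ \|\mathbf g\|_{1/2,\Gamma}^{-1/10}\big\}.$$

*In particular, if $\mathbf g=\mathbf 0$, then $\mathcal F=\mathcal D\ge\nu^{46/47}$.*

*Proof :* It suffices to exclude (2.1) for large $R$. We use the rescaled variables and integrate over $\mathbb R^5$. The symbol $o(1)$ refers to $R\to\infty$.

Let $\varphi$ be $\phi$ multiplied by a fixed smooth function of $\rho/\delta$ that vanishes for $\rho\le\delta/2$ and equals $1$ for $\rho\ge\delta$. Put $I=\int|Z\varphi|^2\rho^{-9}dx$.

*Step 1: $I$ is not small.* By Lemma 2.1, the spherical mean $m(\rho)$ of $\phi$ satisfies $|m-1|\le C\rho^{-1/2}$. For a large fixed $\rho_0$, the function $m/\rho^2$ therefore drops by at least $1/(2\rho_0^2)$ between $\rho_0$ and $2\rho_0$. Its derivative is the spherical mean of $\rho^{-3}Z\phi$. Hence

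$$I\ge c. \tag{2.9}$$

*Step 2: a splitting.* By (2.2) and scaling, the ball $B_\delta$ contributes at most $C\delta^{-4}R^{-20}$ to the left side of (2.8). Let $\psi_1$ be $\psi$ truncated at the levels $\pm5\kappa$, and set $\phi_1=2\psi_1/r^2$ and $\phi_2=\phi-\phi_1$. Then $\phi_2$ vanishes where $|\psi|\le5\kappa$, in particular near $B_\delta$. Thus

$$7I=o(1)+\int_{\rho>\delta}\xi\,Z\phi_1\,\rho^{-7}dx+\int\xi\,Z\phi_2\,\rho^{-7}dx. \tag{2.10}$$

*Step 3: the term with $\phi_1$.* We have $Z\phi_1=2r^{-2}(x\cdot\nabla\psi_1-4\psi_1)$. Put $\zeta=(\delta+\rho)^{-1}$. The square of the first integral in (2.10) is at most

$$C\int\big(\zeta^{12}|\nabla\psi_1|^2+\zeta^{14}\psi_1^2\big)\frac{dr\,dz}r. \tag{2.11}$$

Since $|\psi_1|\le C\min\{\kappa,r^{3/2}\}$,

$$\int\zeta^j\psi_1^2\,\frac{dr\,dz}r\le C\kappa^2\delta^{1-j}|\log\kappa|\qquad(j=14,\,24). \tag{2.12}$$

In the half-plane, $\operatorname{div}(r^{-1}\nabla\psi)=\frac12r\xi$. Testing this with $\zeta^{12}\psi_1$ gives

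$$\int\zeta^{12}|\nabla\psi_1|^2\frac{dr\,dz}r\le\int\zeta^{12}|\psi_1||\xi|\,r\,dr\,dz+C\kappa\int\zeta^{13}|\mathbf u|\,dr\,dz .$$

The first term on the right is at most $C\kappa\delta^{-23/2}|\log\kappa|^{1/2}$, by (2.12) and the $L^2$ bound on $\xi$. The $L^6$ bound on $\mathbf v$ gives $\int_{\rho<a}|\mathbf u|\,dr\,dz\le C(a^{3/2}+a^2)$, so the second is at most $C\kappa\delta^{-23/2}$. As $\kappa$ is a fixed multiple of $\delta^{12}$, the quantity (2.11) is $o(1)$.

*Step 4: the term with $\phi_2$.* Where $|\psi|>5\kappa$ we have $\phi_2=\phi\mp10\kappa/r^2$. Hence

$$|\phi_2|\le|\phi|,\qquad |Z\phi_2|\le|Z\phi|+4\min\{|\phi|,\,10\kappa/r^2\}.$$

Let $\chi_L$ be a fixed smooth function of $\rho/L$, equal to $1$ on $B_{L/2}$ and supported in $B_L$. By Lemma 2.1, replacing $\phi_2$ with $\chi_L\phi_2$ changes the last integral in (2.10) by $o(1)$.

Let $D$ be a component of $\{|\psi|>5\kappa,\ \rho<L\}$. The function $\chi_L\phi_2$ vanishes on $\partial D$, so (2.7) gives $\int_DZ(\chi_L\phi_2)\rho^{-7}dx=0$. We may therefore subtract a constant from $\xi$ on each $D$. By Proposition 2.3,

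$$\Big|\int\xi\,Z(\chi_L\phi_2)\rho^{-7}dx\Big|\le C\kappa^{1/6}|\log\kappa|^{1/2}\int|Z(\chi_L\phi_2)|\rho^{-7}dx .$$

In the last integral, the region $\rho>1$ contributes at most $C$, by Lemma 2.1. The region $\delta<\rho<1$ contributes at most $CI^{1/2}|\log\delta|^{1/2}+C\kappa\delta^{-4}$.

Thus (2.10) gives $I\le o(1)(1+I^{1/2})$, which contradicts (2.9). ∎

*Remark :* The normalization (2.3) uses the fact that in three dimensions the Dirichlet integral scales like a length. No plane analogue of the theorem is to be expected, since the formal theory of [4] predicts an uncontrolled drag of order $\nu$ in that case.

## 3. VISCOUS FLOWS NEAR A SPHERICAL VORTEX

### 3.1. The inviscid flows and their linearization

We work in $\mathbb R^5$, with unknown functions depending only on $(r,z)$. Let $\Sigma$ be the unit sphere. For $\lambda\ge15$ define

$$\bar\phi=1-\rho^{-3}\quad(\rho\ge1),\qquad \bar\phi=\frac\lambda{10}(\rho^2-1)+\Big(\frac\lambda{15}-1\Big)(\rho^{-3}-1)\quad(\rho\le1). \tag{3.1}$$

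This function is $C^{1,1}$ across $\Sigma$, with $\bar\phi'(1)=3$, and $\Delta_5\bar\phi=\lambda1_{B_1}$ for $\rho>0$.

We remove a closed ball $A\subset B_1$, centered on the axis at $z=z_A$, and put $\mathcal O=\mathbb R^5\setminus A$. On $\partial A$ we use a boundary operator $\mathsf b$. There are two configurations.

**(H)** *Hill's vortex.* Here $\lambda=15$, the ball $A$ is small, and $\mathsf bw=w$.

**(S)** *A thin shell.* Here $A=\overline{B_a}$ with $h=1-a$ small, $\mathsf bw=\partial_\rho(\rho^2w)$, and

$$\lambda=\frac{15(1+2a^3)}{1+5a^3-6a^5}=\frac3h+O(1). \tag{3.2}$$

The choice (3.2) makes $\mathsf b\bar\phi=0$ on $\partial A$. In the shell $\partial_\rho^2(\rho^2\bar\phi)=\lambda+O(1)$, so $\rho^2\bar\phi$ increases to $0$ on $[a,1]$, and

$$\bar\phi(a)=-\tfrac32h+O(h^2). \tag{3.3}$$

In both configurations, $\bar\phi<0$ on $\overline{\mathcal O}\cap B_1$ and $\Delta_5\bar\phi=\lambda1_{\{\bar\phi<0\}}$ in $\mathcal O$. The linearization of this equation is

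$$-\Delta_5w=\tfrac\lambda3\,w\,\delta_\Sigma\ \text{ in }\mathcal O,\qquad \mathsf bw=0\ \text{ on }\partial A,\qquad w\to0\ \text{ at infinity}. \tag{3.4}$$

We call the configuration *nonsingular* if (3.4) has only the zero solution.

**LEMMA 3.1 :** *Configuration (H) is nonsingular if the radius of $A$ is below an absolute constant. Configuration (S) is nonsingular for all but countably many $h$.*

*Proof :* In case (H), let $Q(w)=\int|\nabla w|^2-5\int_\Sigma w^2$ on $\dot H^1(\mathbb R^5)$. The harmonic extension, to both sides of $\Sigma$, of a spherical harmonic of degree $l$ has Dirichlet integral $(2l+3)\int_\Sigma w^2$. So $Q\ge0$ on functions with zero mean on $\Sigma$, and equality holds only for the extensions of degree one, which are linear in $B_1$. Also $Q(\min\{1,\rho^{-3}\})<0$. A small ball has small capacity, so some $w_-$ vanishing on $A$ has $Q(w_-)<0$.

Suppose that $w_0\ne0$ solves (3.4), and extend it by zero to $A$. Then $Q\le0$ on the two-dimensional span of $w_-$ and $w_0$. This span contains a nonzero function with zero mean on $\Sigma$. That function must be linear and nonzero in $B_1$, yet it vanishes on $A$, which is impossible.

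In case (S), separation of variables shows that (3.4) has a solution of degree $l$ exactly when

$$\lambda\Big(1+\frac{l+2}{l+1}\,a^{2l+3}\Big)=3(2l+3).$$

The left side is rational in $a$ and unbounded as $a\to1$. So there are finitely many roots for each $l$. ∎

Fix a nonsingular configuration. For the rest of this section constants may depend on it, but not on $\nu$, $\tau$ or $w$.

For small $\tau>0$, let $\mathcal S_\tau$ be the set of $w\in W^{2,6}_{\rm loc}(\overline{\mathcal O})$ such that

$$\mathsf bw=0,\qquad |w|\le\tau,\qquad |\Delta_5w|\le2\lambda,\qquad 0\le r^2\Delta_5w\le\tau\ \text{ for }\rho\ge2 .$$

This set is convex, bounded in $C^{1,1/2}(\overline{\mathcal O})$, and compact in $C^1_{\rm loc}(\overline{\mathcal O})$. At a point with $\rho\ge4$, the interior gradient estimate on the ball of radius $r/2$ gives

$$r|\nabla w|\le C\sup\big(|w|+r^2|\Delta_5w|\big), \tag{3.5}$$

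the supremum being taken over that ball. Combining this with interpolation, we have

$$|w|+(1+r)|\nabla w|\le C\tau^{1/3}\qquad(w\in\mathcal S_\tau). \tag{3.6}$$

### 3.2. The transport of vorticity

Given $w\in\mathcal S_\tau$, set $\phi=\bar\phi+w$, $\psi=\frac12r^2\phi$, $\mathbf u=\mathbf u[\phi]$ and $\mathcal L=\mathbf u\cdot\nabla-\nu\Delta_5$. In this subsection $\xi$ denotes the solution of the linear problem

$$\mathcal L\xi=0\ \text{ in }\mathcal O,\qquad \xi=\lambda\ \text{ on }\partial A,\qquad \xi\to0\ \text{ at infinity}. \tag{3.7}$$

We now put $\kappa=\nu^{2/5}$.

**LEMMA 3.2 :** *For small $\tau$ and $\nu$, problem (3.7) has a unique solution, and $0\le\xi\le\lambda$. Moreover, uniformly in $w\in\mathcal S_\tau$:*

(a) *$\|\xi-\lambda1_{\{\phi<0\}}\|_{L^2(\mathcal O)}\to0$ as $\nu\to0$;*

(b) *$r^2\xi\le C\kappa$ for $\rho\ge2$;*

(c) *$\lambda-\xi\le Ce^{-c|\psi|/\kappa}$ where $\phi\le0$;*

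(d) *for fixed $\nu$, $(1+r^2)\xi\to0$ at infinity, and $\xi$ has a majorant in $L^2(\mathcal O)$ independent of $w$.*

*Proof :* Let $\xi$ be the increasing limit of the solutions on $\mathcal O\cap B_n$ that vanish on $\partial B_n$. The upper bounds below are obtained for these solutions and pass to the limit. Uniqueness follows from the maximum principle.

Put $q=\min\{1,r^2+\phi^2\}$. By (1.8) and (3.6), $|\mathbf u|^2\le Cq$ and $|\Delta_5\psi|\le C$. Where $|\psi|\ge\kappa$ we have $q\ge\kappa^{2/3}$, and hence

$$\nu+\nu/\kappa+\nu q/\kappa^2=o(q)\qquad\text{as }\nu\to0. \tag{3.8}$$

*Step 1: a function that increases along the flow.* Fix a small $d>0$ such that $A\subset B_{1-3d}$ and such that $\bar\phi'$ and $\bar\phi+\frac12\rho\bar\phi'$ are positive for $\rho\ge1-3d$. Let $\chi(\rho)$ rise monotonically and smoothly from $0$ for $\rho\le2$ to $1$ for $\rho\ge3$, and set

$$T=\frac z\rho\,P,\qquad P=(1-\chi)(1+\phi^2)+\chi\rho .$$

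Then $T=z$ for $\rho\ge3$, and $\nabla T$ and $\Delta_5T$ are bounded for $\rho\ge1-3d$. For $1-3d\le\rho\le2$, (1.8) gives

$$\mathbf u\cdot\nabla T=P\,\frac{r^2}{\rho^3}\Big(\phi+\frac12x\cdot\nabla\phi\Big)+2\phi^2\,\frac z\rho\,\partial_z\phi\ \ge\ cr^2+(cz^2-C\tau^{1/3})\phi^2 .$$

For $\rho\ge2$ and $w=0$, the function $P$ is radial with $P'>0$, and

$$\mathbf u\cdot\nabla T=P\,\frac{r^2}{\rho^3}\Big(\bar\phi+\frac12\rho\bar\phi'\Big)+P'\bar\phi\,\frac{z^2}{\rho^2}\ge c .$$

Using (3.6), we conclude that for small $\tau$

$$\mathbf u\cdot\nabla T\ge cq\qquad\text{for }\rho\ge1-3d. \tag{3.9}$$

*Step 2: inside the vortex.* Fix a small $\kappa_1>0$. On the set $\{\psi\ge-\kappa_1,\ \rho\le1-d\}\cap\mathcal O$ we have $\phi\le-c$, so $r^2\le C\kappa_1$. On this thin tube, $u_z\le-c$ and $|z-z_A|\ge c$. On its part with $\rho\ge1-2d$, the quantities $\mathbf u\cdot\nabla\rho$ and $z-z_A$ have opposite signs.

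Let $\vartheta(\rho)$ decrease smoothly from $1$ for $\rho\le1-2d$ to $0$ for $\rho\ge1-d$. By the preceding observations,

$$\mathbf u\cdot\nabla\frac{\vartheta}{z-z_A}\ge c\,\vartheta\quad\text{on the tube}.$$

Cut off $T$ smoothly in $1-3d\le\rho\le1-2d$, and add a large multiple of $\vartheta/(z-z_A)$. The resulting function $\tilde T$ is bounded, together with its gradient and Laplacian, on $V=\{-\kappa_1<\psi<-\kappa\}\cap\mathcal O$. It satisfies $\mathbf u\cdot\nabla\tilde T\ge cq$ there.

By (3.8), the functions

$$W_1=\exp(\tilde T+\psi/\kappa),\qquad W_2=\exp\big(\tilde T-(\psi+\kappa_1)/\kappa\big)$$

satisfy $\mathcal LW_i\ge0$ in $V$. Since $\lambda-\xi=0$ on $\partial A$, comparison gives $\lambda-\xi\le C(W_1+W_2)$ in $V$. This proves (c) where $\psi\ge-\kappa_1/2$. Where $\psi<-\kappa_1/2$, the maximum principle gives $\lambda-\xi\le Ce^{-\kappa_1/(2\kappa)}$, which completes the proof of (c).

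*Step 3: upstream.* Let $\eta$ be a small absolute constant. For a fixed $N\ge4$ and small $\tau$, we have $|\mathbf u-\mathbf e|+|\phi-1|\le\eta$ for $\rho\ge N$. If $\mathbf a\in\mathbb R^5$ is a unit vector with $\mathbf a\cdot\mathbf e\ge1/2$, then $\lambda\exp((\mathbf a\cdot x+N)/(4\nu))$ is a supersolution in the half-space $\mathbf a\cdot x<-N$. At a point with $z\le-2N$ we may choose $\mathbf a$ so that $\mathbf a\cdot x=(z-r)/\sqrt2$. Therefore

$$\xi\le\lambda e^{-\rho/(20\nu)}\qquad\text{for }z\le-2N. \tag{3.10}$$

*Step 4: the outer stream and the wake.* On $\{\phi\ge0,\ z\ge-2N\}$ define

$$\sigma=\begin{cases}\kappa\,e^{T-2N},&z\le2N,\\ \kappa+20\nu(z-2N),&z\ge2N,\end{cases}\qquad W=\min\{1,\kappa/\sigma\}^{8/5}\,(1+\psi/\sigma)^{-9}.$$

For $z<2N$ we have $\sigma\le\kappa$, so $W=f(\log\psi-T)$ with $f'<0$ and $|f''|\le9|f'|$. By (3.8) and (3.9), $\mathcal LW\ge0$ there wherever $\psi>\kappa$.

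For $z>2N$ put $y=\psi/(\sigma+\psi)$. In this region $\Delta_5\psi\ge4u_z$ and $|\nabla\psi|^2=2\psi|\mathbf u|^2/\phi$. Direct differentiation gives

$$\frac{\sigma\,\mathcal LW}{\nu W}=20u_z\Big(9y-\frac85\Big)+9(1-y)\Delta_5\psi-180\,y(1-y)\frac{|\mathbf u|^2}\phi+O(\nu\kappa^{-1/2}).$$

This is at least $4-36y+180y^2-C\eta-o(1)$. It is positive, because the quadratic is at least $11/5$.

Across $z=2N$ the function $W$ is continuous and $\partial_zW$ jumps downward. So $W$ is a weak supersolution in $\{z>-2N,\ \psi>\kappa\}\cup\{z>2N\}$. On $z=-2N$ we have $\xi\le W$ by (3.10). On $\{\phi\ge0,\ \psi\le\kappa,\ |z|\le2N\}$, which contains the rest of the boundary, we have $W\ge c$. Hence

$$\xi\le CW\qquad\text{on }\{\phi\ge0,\ z\ge-2N\}. \tag{3.11}$$

*Step 5: conclusion.* For $\rho\ge2$, $\psi$ is comparable to $r^2$. Thus (b) and (d) follow from (3.10) and (3.11). In the wake,

$$\int_{z>2N}W^2dx\le C\int_{2N}^\infty\sigma^2(\kappa/\sigma)^{16/5}dz\le C\kappa^3/\nu=C\nu^{1/5}.$$

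For $|z|\le2N$ we have $|\xi-\lambda1_{\{\phi<0\}}|\le C(1+|\psi|/\kappa)^{-9}$. This tends to zero in $L^2$ uniformly in $w$, since $\partial_\rho\phi\ge1$ near $\Sigma$ and $|\phi|\ge c$ elsewhere. Together with (3.10), this proves (a). ∎

### 3.3. Existence of viscous flows

**THEOREM 3.3 :** *For a nonsingular configuration and all small $\nu$, there is a symmetric flow $\mathbf u_\nu=\mathbf u[\phi_\nu]$ past the three-dimensional ball $A$, with $\mathsf b(\phi_\nu-\bar\phi)=0$ on $\partial A$. Let $\bar{\mathbf u}=\mathbf u[\bar\phi]$. As $\nu\to0$,*

(i) *$\nabla\mathbf u_\nu\to\nabla\bar{\mathbf u}$ in $L^2(\mathbb R^3\setminus A)$;*

(ii) *$\mathbf u_\nu\to\bar{\mathbf u}$ in $C^1$ on compact subsets of $B_1\setminus\operatorname{int}A$;*

(iii) *$0\le\mathcal F\le(2\pi\lambda+o(1))\,\nu$.*

*Proof :* Let $Gf$ be the solution of $\Delta_5w=f$ in $\mathcal O$ with $\mathsf bw=0$ that vanishes at infinity. It is the Newtonian potential of $f$ plus a harmonic correction. In case (S) the correction exists and is unique because $\mathsf b\rho^{-l-3}=-(l+1)\rho^{-l-2}$. Standard estimates give

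$$\|Gf\|_{L^\infty}+\|\nabla^2Gf\|_{L^2}\le C(\|f\|_{L^2}+\|f\|_{L^6}). \tag{3.12}$$

Suppose that $f$ is supported in $|\rho-1|\le\tau$, and that on every ray $|\int f\,d\rho|\le m_0$ and $\int|f|\,d\rho\le m_1$. We allow $f$ to include a layer on $\Sigma$. Then

$$\|Gf\|_{L^\infty}\le C(m_0+m_1\tau|\log\tau|). \tag{3.13}$$

To see this, note that for $y$ near $\Sigma$ the kernel $G(x,y)$ is the Newtonian kernel plus a term that is bounded together with its $y$-gradient. On each ray, replace $|y|^4G(x,y)$ by its value on $\Sigma$. The resulting single layer is at most $Cm_0$. The error is at most $Cm_1$ times the integral of $1+|x-y|^{-4}$ over the shell, which is $O(\tau|\log\tau|)$.

*The linear part.* On bounded continuous functions define

$$Kw=-G\big(\tfrac\lambda3w\,\delta_\Sigma\big),\qquad K_\tau w=-G(k_\tau w),\qquad k_\tau w=\frac\lambda{6\tau}1_{\{|\rho-1|<\tau\}}\,w(x/\rho).$$

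The operator $K$ is compact, and $I-K$ is injective because the configuration is nonsingular. By (3.13), $\|K_\tau-K\|\to0$. So $(I-K_\tau)^{-1}$ is uniformly bounded for small $\tau$.

*The fixed point.* For $w\in\mathcal S_\tau$, let $\xi$ solve (3.7), and define $\hat w$ by

$$(I-K_\tau)\hat w=G(\xi-\lambda1_{B_1})-K_\tau w=G(\xi-\lambda1_{\{\phi<0\}})+Gf,$$

where $f=\lambda(1_{\{\phi<0\}}-1_{B_1})+k_\tau w$.

By (3.6), on the ray through $y\in\Sigma$ the function $\phi$ changes sign only at $\rho=1-w(y)/3+O(\tau^{4/3})$. So (3.13) applies to $f$ with $m_0=C\tau^{4/3}$ and $m_1=C\tau$. By (3.12) and Lemma 3.2(a),

$$\|\hat w\|_{L^\infty}\le C\tau^{4/3}+o(1)\le\tau,$$

provided that $\tau$ is small and $\nu$ is small depending on $\tau$. Also

$$\Delta_5\hat w=\xi-\lambda1_{B_1}+k_\tau(w-\hat w).$$

This is bounded by $2\lambda$ and equals $\xi$ for $\rho\ge2$. By Lemma 3.2(b), $\hat w\in\mathcal S_\tau$.

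The map $w\mapsto\hat w$ is continuous in $C^1_{\rm loc}$, by local elliptic estimates, Lemma 3.2(d) and uniqueness for (3.7). The Schauder-Tychonoff theorem gives a fixed point. It satisfies $w=G(\xi-\lambda1_{B_1})$, so $\Delta_5\phi=\xi$ and (1.10) holds.

Elliptic regularity shows that $\phi$ is smooth up to $\partial A$. A pressure exists because $\mathbb R^3\setminus A$ is simply connected. The flux through $\partial A$ is zero because $\psi$ vanishes on the axis. Finally, $\mathbf u\to\mathbf e$ at infinity by (3.5) and Lemma 3.2(d).

*Convergence.* Let $\tau=\tau(\nu)$ tend to zero slowly. Then $\xi-\lambda1_{B_1}\to0$ in $L^2\cap L^6$, and $w\to0$ in $C^{1,1/7}$. Extending $w$ across $A$ and using (3.12) with the isometry of Section 1.2, we obtain (i).

On compact subsets of $B_1\setminus\operatorname{int}A$, Lemma 3.2(c) gives $r|\xi-\lambda|\le C\kappa^{1/2}=C\nu^{1/5}$. Elliptic estimates at scale $\nu$ give $|\nabla\xi|\le C/\nu$. Let $x_i$ be one of the four transverse coordinates. By interpolation, $x_i(\xi-\lambda)\to0$ in $C^{0,1/7}$ on these sets. Hence

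$$\Delta_5(x_iw)=x_i(\xi-\lambda)+2\partial_iw\to0\quad\text{in }C^{0,1/7}.$$

On $\partial A$ we have $x_iw=0$ in case (H) and $\partial_\rho(\rho x_iw)=0$ in case (S). Schauder estimates give $x_iw\to0$ in $C^2$. So $|\nabla w|+r|\nabla^2w|\to0$ uniformly on these sets, which proves (ii).

For (iii), apply (1.7) to the stream surface $S=\{\phi=0\}$, which tends to the unit sphere in $C^1$. The volume integral tends to zero by Lemma 3.2(a). On $S$ we have $(\mathbf u\times\boldsymbol\omega)\cdot\mathbf n=\frac12\xi|\nabla\psi|$ and $0\le\xi\le\lambda$. Since $\int_S|\nabla\psi|\to\frac32\int_{S^2}r^2=4\pi$, (iii) follows. ∎

## 4. DRAG REDUCTION BY SMALL CONTROLS

### 4.1. Bodies of arbitrary shape

**THEOREM 4.1 :** *Let $\mathcal B$ be any body. There are $C$ and $\varepsilon_0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ there is $\nu(\varepsilon)>0$ such that, for every $\nu\le\nu(\varepsilon)$, some flow past $\mathcal B$ satisfies*

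$$\|\mathbf g\|_{C^1(\Gamma)}\le\varepsilon,\qquad \mathcal D\le C\nu/\varepsilon,\qquad 0\le\mathcal F\le C\nu/\varepsilon .$$

*If $\mathcal B$ is a body of revolution, the flow can be taken symmetric.*

*Proof :* Place the origin in the interior of $\mathcal B$, and on the axis if $\mathcal B$ is a body of revolution. Choose $a_0$ and $a_1$ with $\overline{B_{a_0}}\subset\operatorname{int}\mathcal B$ and $\mathcal B\subset B_{a_1}$. For small $s>0$, the map

$$X(x)=(2a_1s-1)\mathbf e+sx$$

sends $\mathcal B$ to a compact subset of $B_1$ within distance $3a_1s$ of $-\mathbf e$. Take configuration (H) with $A=X(\overline{B_{a_0}})$. It is nonsingular by Lemma 3.1.

Let $\mathbf u_{s\nu}$ be the flow of Theorem 3.3 with viscosity $s\nu$, and set $\mathbf u=\mathbf u_{s\nu}\circ X$. This field solves (1.2) outside $B_{a_0}$. Its restriction to $\Omega$ is therefore a flow past $\mathcal B$, and $\mathbf g=\mathbf u|_\Gamma$ has zero flux.

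In $B_1$, Hill's velocity $\bar{\mathbf u}$ is a fixed polynomial that vanishes at $-\mathbf e$. So (ii) gives $\|\mathbf g\|_{C^1(\Gamma)}\le Cs$ for small $\nu$. By (i), (iii) and scaling,

$$\mathcal D\le\frac{2\nu}s\Big(\|\nabla\bar{\mathbf u}\|^2_{L^2(\mathbb R^3)}+o(1)\Big),\qquad 0\le\mathcal F\le\frac\nu s\big(30\pi+o(1)\big).$$

Taking $s$ to be a small fixed multiple of $\varepsilon$ completes the proof. ∎

### 4.2. Suction and injection on a sphere

**THEOREM 4.2 :** *Let $\mathcal B$ be the unit ball. For every small $h>0$ outside a countable set and all sufficiently small $\nu$, there is a symmetric flow with $\mathbf g\times\mathbf n=\mathbf 0$. As $\nu\to0$, these flows satisfy*

$$\mathbf g\to-\alpha(\mathbf e\cdot\mathbf n)\mathbf n\ \text{ in }C^1(\Gamma),\qquad \frac{\mathcal D}\nu\to\frac{9\pi}\alpha+O(1),\qquad \limsup\frac{|\mathcal F|}\nu\le\frac{9\pi}\alpha+O(1),$$

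*where $\alpha=\frac32h+O(h^2)$ and the terms $O(1)$ are bounded independently of $h$. In particular, for the sphere the control in Theorem 4.1 can be taken normal to $\Gamma$.*

*Proof :* Take a nonsingular configuration (S) and set $\mathbf u(x)=\mathbf u_{a\nu}(ax)$. On $\partial A$ we have $\mathsf b\phi=\mathsf b\bar\phi=0$. This says that $\partial_\rho\psi=0$, so the tangential velocity vanishes. The radial component of $\bar{\mathbf u}$ is $\bar\phi\,z/\rho$. Thus the limit of $\mathbf g$ follows from (ii) and (3.3), with $\alpha=-\bar\phi(a)$.

In the shell, the only entry of $\nabla\bar{\mathbf u}$ that is unbounded as $h\to0$ is the radial derivative of the tangential velocity. Its size is $\frac12\lambda r+O(1)$. Outside the shell $\bar{\mathbf u}$ does not depend on $h$. Therefore

$$\frac12\int|\nabla\bar{\mathbf u}+\nabla\bar{\mathbf u}^T|^2=\frac{\lambda^2h}4\cdot\frac{8\pi}3+O(1)=\frac{6\pi}h+O(1).$$

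The remaining assertions follow from (i), (iii) and (3.2). ∎

*Remark :* The limiting control injects fluid through the upstream hemisphere and removes the same amount downstream. The injected fluid forms the shell, across which the tangential velocity rises from zero to that of the outer potential flow.

### 4.3. The value of the control problem

Let $\mathcal D_*(\nu,\varepsilon)$ be the infimum of $\mathcal D$ over all flows with $\|\mathbf g\|_{1,\Gamma}\le\varepsilon$; this is the control norm used in [10]. For a body of revolution, let $\mathcal D_*^{\,s}(\nu,\varepsilon)$ be the infimum over the symmetric ones.

**COROLLARY 4.3 :** *Let $\varepsilon>0$ be small, and let $\nu$ be small depending on $\varepsilon$. For every body,*

$$c\nu\le\mathcal D_*(\nu,\varepsilon)\le C\nu/\varepsilon .$$

*For a body of revolution,*

$$c\,\varepsilon^{-1/10}\nu\le\mathcal D_*^{\,s}(\nu,\varepsilon)\le C\nu/\varepsilon,\qquad \frac{\mathcal D_*^{\,s}(\nu,\varepsilon)}{\mathcal D_*^{\,s}(\nu,0)}\le\frac C\varepsilon\,\nu^{1/47}.$$

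*The constants depend only on the body.*

*Proof :* Extend any flow into $\mathcal B$ as in Section 2.1. The inequalities of Sobolev and Korn give

$$|\mathcal B|^{1/6}\le\|\mathbf u-\mathbf e\|_{L^6(\mathcal B)}+\|\mathbf u\|_{L^6(\mathcal B)}\le C\big((\mathcal D/\nu)^{1/2}+\varepsilon\big).$$

So $\mathcal D\ge c\nu$ for small $\varepsilon$. The other bounds follow from Theorems 2.5 and 4.1. ∎
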